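\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,enumitem}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\plim}{P_{\mathrm{lim}}}
\newcommand{\bplim}{\boldsymbol{P}_{\mathrm{lim}}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\NB}{\mathrm{NB}}
\newcommand{\Bet}{\mathrm{Beta}}
\newcommand{\Bin}{\mathrm{Bin}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\title{Sharp false discovery rate bounds for anytime-valid\\ Monte Carlo p-values under positive dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
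\maketitle

\begin{abstract}
Anytime-valid permutation p-values make it affordable to run the Benjamini-Hochberg (BH) procedure on many thousands of permutation tests. Fischer, Barry and Ramdas proved that this controls the false discovery rate (FDR) for the anytime-valid Besag-Clifford p-value when the limiting p-values are strongly PRDS. They left open whether weak PRDS suffices and whether other betting strategies can be used. We answer both questions. Under weak PRDS, every anytime-valid p-value that is monotone in the losses gives $\FDR\leq C_*\pi_0\alpha$, where $\pi_0$ is the proportion of true hypotheses and $C_*\approx 1.107$ is an explicit integral. The constant is sharp. Thus BH can exceed its nominal level with a general strategy, but running it at level $0.9\alpha$ always repairs this, whereas the previously available correction grows logarithmically in the number $M$ of hypotheses. No correction is needed for the Besag-Clifford p-value or, for the usual parameter values, the binomial mixture strategy. Finally, we show that independent resampling cannot be dispensed with: if the hypotheses share their permutations, the worst-case inflation for Besag-Clifford p-values on independent data has order $\log\log M$.
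\end{abstract}

\tableofcontents

\section{Introduction}

A Monte Carlo permutation test compares an observed statistic $Y_0$ with resampled statistics $Y_1,Y_2,\ldots$ through the losses
\[
I_t=\one\{Y_t\geq Y_0\},\qquad L_t=I_1+\dots+I_t .
\]
With unlimited computing time one would report the limiting p-value $\plim=\lim_t L_t/t$. When $M$ such tests are passed to the Benjamini-Hochberg (BH) procedure \cite{BH}, the precision needed for each of them depends on the unknown number of rejections. It is therefore natural to sample sequentially and to stop as soon as a decision is possible. BH applied to the limiting p-values controls the false discovery rate (FDR) if they are positively regression dependent on the true hypotheses (PRDS) \cite{BY,BR,FDR09}. This paper determines how much of that guarantee survives when sequential p-values are used in their place.

The existing guarantees are of three kinds.
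\begin{enumerate}
\item One can reproduce, with high probability, the decisions of an ideal procedure \cite{GH,ZZT}. The failure probability is then added to the FDR.
\item One can ignore the dependence structure. Any anytime-valid p-values then give $\FDR\leq\pi_0\alpha\sum_{m\leq M}1/m$, where $\pi_0$ is the proportion of true hypotheses \cite{BY,FBR}. For the $54{,}591$ genes analyzed in \cite{FBR}, the harmonic factor is about $11.5$.
\item One can show that the sequential p-values are themselves PRDS. This is the route of Fischer, Barry and Ramdas \cite{FBR}, the work closest to ours. Their main theorem covers the anytime-valid version of the Besag-Clifford (BC) p-value \cite{BC}, under strong PRDS of the limiting p-values and with permutations drawn independently across hypotheses. The method has since been applied to differential expression analysis \cite{BNKL}.
\end{enumerate}
The third result leaves three questions, all raised in \cite{FBR}. The first is whether strong PRDS can be replaced by weak PRDS. The second concerns the other betting strategies of \cite{FR}, above all the binomial mixture strategy. For these, \cite{FBR} proves FDR control only under independence. Under PRDS its authors expect no inflation for strategies that are monotone in the losses, but regard a proof as difficult and perhaps impossible. The third is whether the hypotheses may share their permutations. We know of no later work that answers these questions. They cannot be settled by appealing to the robustness of BH, which fails for correlated two-sided Gaussian tests \cite{Dob} and loses a logarithmic factor for PRDS compound p-values \cite{BS}.

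\paragraph{Our contributions.}
We do not try to transfer PRDS to the sequential p-values. Instead, we bound their rejection probabilities by functions to which a PRDS argument applies. This gives the following results.
\begin{enumerate}
\item Under weak PRDS, $\FDR\leq C_*\pi_0\alpha$ for all monotone strategies, where $C_*\approx1.107$ (Theorem~\ref{theo:main}).
\item Under the same assumption, $\FDR\leq\pi_0\alpha$ for the anytime-valid BC p-value and for the binomial mixture strategy with the usual parameter values (Theorem~\ref{theo:main}). Stops for futility and discrete limiting p-values are allowed.
\item The constant $C_*$ cannot be lowered, even under strong PRDS (Theorem~\ref{theo:sharp}). In particular, some monotone strategies violate FDR control.
\item With shared permutations and independent data, BC p-values with parameter $h$ have $\FDR\leq(1+o(1))\pi_0\alpha$ if $h/\log\log M\to\infty$, while the FDR can tend to one if $h/\log\log M\to0$ (Theorem~\ref{theo:shared}).
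\end{enumerate}

\paragraph{Paper outline.}
Section~\ref{sec:setup} introduces monotone strategies, and Section~\ref{sec:bh} states the main results. Section~\ref{sec:general} develops the method and derives Theorem~\ref{theo:main} from it. Section~\ref{sec:shared} treats shared permutations. The constant $C_*$ is analyzed in Appendix~\ref{app:constant}, and the remaining proofs are in Appendix~\ref{app:proofs}.

\section{Monotone anytime-valid permutation p-values}\label{sec:setup}

A \emph{strategy} is a sequence $P_t=f_t(I_1,\ldots,I_t)\in[0,1]$ that is nonincreasing in $t$, where the functions $f_t$ are deterministic. Let $\PP_p$ be the law under which the $I_t$ are i.i.d.\ Bernoulli$(p)$, and define the rejection probability
\[
K(p,a)=\PP_p(P_t\leq a\text{ for some }t).
\]
If $Y_0,Y_1,\ldots$ are i.i.d.\ and continuous, then $\plim$ is uniform. Hence every anytime-valid permutation p-value satisfies
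\begin{equation}\label{eq:valid}
\int_0^1K(p,a)\,dp\leq a\qquad\text{for all }a\in(0,1),
\end{equation}
and we require \eqref{eq:valid} of all strategies.

\begin{property}[Monotonicity]
A strategy is monotone if each $f_t$ is nondecreasing in every coordinate.
\end{property}

In words, turning a win ($I_t=0$) into a loss never lowers the p-value. The following strategies are monotone.
\begin{enumerate}[label=(\Alph*)]
\item\label{s:perm} The classical permutation p-value: $P_t=1$ for $t<B$ and $P_t=(1+L_B)/(1+B)$ for $t\geq B$.
\item\label{s:bc} The anytime-valid BC p-value \cite{FR,FBR} with parameter $h\in\mathbb N$: $P_t=h/(h+t-L_t)$ up to the time $\gamma(h)$ of the $h$-th loss, and $P_t=h/\gamma(h)$ afterwards.
\item\label{s:bm} The binomial mixture strategy \cite{FR} with parameter $b\in(0,1)$, calibrated as in \cite{FBR}. For $a<1$, it has $P_t\leq a$ if and only if $\Pi(L_s,s-L_s,ba)\geq b$ for some $s\leq t$, where
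\[
\Pi(\ell,w,c)=\PP(\Bin(\ell+w+1,c)>\ell)=\PP(\Bet(\ell+1,w+1)\leq c).
\]
\end{enumerate}
A \emph{stop for futility} is a time $\tau'=\inf\{t:L_t>\lambda_t\}$ with constants $\lambda_t$. Additional losses can only bring $\tau'$ forward. Thus, if $(P_t)$ is monotone, then so is $(P_{t\wedge\tau'})$, and its rejection probability is no larger.

\section{The Benjamini-Hochberg procedure with monotone strategies}\label{sec:bh}

Consider hypotheses $H_0^1,\ldots,H_0^M$, each with its own losses $I_t^i$, limiting p-value $\plim^i$ and strategy $(P^i_t)$. Let $I_0$ index the true hypotheses, put $\pi_0=|I_0|/M$ and fix $\alpha\in(0,1)$. At time $t$, BH rejects the largest set $R_t$ such that $P_t^i\leq\alpha|R_t|/M$ for all $i\in R_t$. These sets increase with $t$, and we study
\[
R=\bigcup_tR_t,\qquad \FDR=\EE\left[\frac{|R\cap I_0|}{|R|\vee1}\right].
\]
In practice one stops sampling for a hypothesis once it is rejected. As observed in \cite{FBR}, this does not change $R$, because the frozen p-value stays below all later BH thresholds. All results below therefore hold with early stopping for rejection.

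\begin{assumption}[Independent resampling]\label{ass:ind}
Given $\bplim=(\plim^1,\ldots,\plim^M)$, the variables $I_t^i$ are independent and $I_t^i\sim\mathrm{Bernoulli}(\plim^i)$.
\end{assumption}

\begin{assumption}[Validity and weak PRDS]\label{ass:prds}
For each $i\in I_0$ we have $\PP(\plim^i\leq x)\leq x$ for all $x$, and for each increasing Borel set $D$ the map $x\mapsto\PP(\bplim\in D\mid\plim^i\leq x)$ is nondecreasing where it is defined.
\end{assumption}

The inequality $\PP(\plim^i\leq x)\leq x$ is automatic when $Y_0^i,Y_1^i,\ldots$ are exchangeable. \emph{Strong} PRDS conditions on $\plim^i=x$ instead, and implies weak PRDS \cite{FDR09}.

\subsection{FDR bounds under weak PRDS}

For $y\in(0,1]$ and $z>0$, put $\varphi(y)=\int_0^1y^s\,ds$ and
\begin{equation}\label{eq:C}
g(z)=\max_{\substack{0<y\leq1\\ z\log(1/y)\leq y}}\ \frac{y}{(\varphi(y)+z)(y+z)},\qquad C_*=\int_0^\infty g(z)\,dz .
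\end{equation}
Lemma~\ref{lem:constant} shows that $1.100<C_*<1.109$. Numerically, $C_*\approx1.107$.

\begin{theorem}\label{theo:main}
Suppose that Assumptions~\ref{ass:ind} and~\ref{ass:prds} hold and that all $M$ strategies are monotone.
\begin{enumerate}[label=(\roman*)]
\item We have $\FDR\leq C_*\pi_0\alpha$.
\item We have $\FDR\leq\pi_0\alpha$ if each true hypothesis is tested, with or without a stop for futility, by strategy \ref{s:perm}, by strategy \ref{s:bc}, or by strategy \ref{s:bm} with
\begin{equation}\label{eq:b}
b\alpha\leq1/2\qquad\text{and}\qquad(1-b\alpha)^{1+1/(b\alpha)}\geq1-b .
\end{equation}
\end{enumerate}
\end{theorem}

Since $0.9\,C_*<1$, BH at level $0.9\alpha$ controls the FDR at level $\alpha$ for all monotone strategies and all $M$. The function $c\mapsto(1-c)^{1+1/c}$ is decreasing. Hence \eqref{eq:b} holds whenever $b\geq7/8$ and $\alpha\leq1/2$, and also whenever $b\geq0.7$ and $\alpha\leq0.1$. This includes the value $b=0.9$ recommended in \cite{FBR}.

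The FDR guarantee in the main theorem of \cite{FBR} is the case of part (ii) in which $\bplim$ is strongly PRDS and all hypotheses use strategy \ref{s:bc}. That theorem also asserts weak PRDS of the final BC p-values. This conclusion does not need strong PRDS either.

\begin{proposition}\label{prop:prds}
Under Assumptions~\ref{ass:ind} and~\ref{ass:prds}, the vector $(h/\gamma_i(h))_{i\leq M}$ is weakly PRDS on $I_0$.
\end{proposition}

\subsection{Sharpness of the constant}

\begin{theorem}\label{theo:sharp}
For each $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon$ with the following property. Let $\alpha\in(0,1)$, let $M$ be sufficiently large and let $1\leq|I_0|\leq M-c_\varepsilon$. Then there are a monotone strategy, used for all hypotheses, and a strongly PRDS vector $\bplim$ with independent uniform null coordinates, such that under Assumption~\ref{ass:ind}
\[
\FDR\geq(C_*-\varepsilon)(1-c_\varepsilon\pi_0\alpha)\,\pi_0\alpha .
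\]
\end{theorem}

Taking $|I_0|=1$ shows that the supremum of $\FDR/(\pi_0\alpha)$ in Theorem~\ref{theo:main}(i) equals $C_*$ for every $\alpha$. Taking $\pi_0\to1$ shows that the supremum of $\FDR/\alpha$ tends to $C_*$ as $\alpha\to0$, so the nominal level itself can be exceeded. The following informal example shows the mechanism.

\begin{example}
Let $a=2\alpha/M$ be small. At level $a$, reject if the first $1/a$ draws contain no loss, so that $K(ua,a)\approx e^{-u}$. At level $3a/2$, reject also if a very long run indicates that $\plim\leq sa$. Validity permits $s+e^{-s}=3/2$, that is, $s\approx1.198$. Now suppose that two false hypotheses are rejected when a given true one has $\plim\leq sa$, and that only one is rejected otherwise. This is positive dependence, yet the true hypothesis contributes about $sa/3+e^{-s}a/2\approx1.10\,\alpha/M$ to the FDR.
\end{example}

\subsection{Stops for futility that depend on other hypotheses}

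Once $k$ hypotheses have been abandoned, the BH threshold cannot exceed $\alpha(M-k)/M$. It is proposed in \cite{FBR} to let the stop for futility react to this. Our bounds cover the following version of that idea.

\begin{proposition}\label{prop:futility}
Let the constants $\lambda_t^j(k)$ be nonincreasing in $k$. Put $F_0=\emptyset$ and
\[
F_t=F_{t-1}\cup\bigl\{j: L_t^j>\lambda_t^j(|F_{t-1}|)\text{ and }P_t^j>\alpha(M-|F_{t-1}|)/M\bigr\}.
\]
Theorem~\ref{theo:main} remains true if sampling for $H_0^j$ stops when $j$ enters $F_t$.
\end{proposition}

\section{A general approach: Ordered majorants}\label{sec:general}

For the limiting p-value itself, $K(p,a)/a$ is the uniform density on $[0,a]$. We bound $K(p,a)/a$ by a mixture of uniform densities whose mixing measure moves to the right as $a$ grows.

\begin{property}[Ordered majorant]
A strategy has an ordered majorant of mass $C$ if there are measures $\mu_a$ on $(0,1]$, for $a\in(0,\alpha]$, each of total mass at most $C$, such that $\mu_a((x,1])$ is nondecreasing in $a$ for every $x\geq0$ and
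\begin{equation}\label{eq:majorant}
K(p,a)\leq a\int\frac{\one\{p\leq x\}}{x}\,\mu_a(dx)\qquad\text{for all }p\in(0,1).
\end{equation}
\end{property}

A monotone strategy has $K(1,a)=0$ for $a<1$. Otherwise every loss sequence would reach level $a$, contradicting \eqref{eq:valid}. So \eqref{eq:majorant} then holds at $p=1$ as well.

\begin{lemma}\label{lem:criterion}
Suppose that Assumptions~\ref{ass:ind} and~\ref{ass:prds} hold and that all strategies are monotone. If the strategy for $i\in I_0$ has an ordered majorant of mass $C$, then
\[
\EE\left[\frac{\one\{i\in R\}}{|R|\vee1}\right]\leq\frac{C\alpha}{M}.
\]
\end{lemma}

The proof adapts the summation by parts used for BH in \cite{BY,BR}. The work lies in constructing the majorants.

For strategies \ref{s:perm} and \ref{s:bc} this is easy. In both cases $K(p,a)=\PP(T>p)$ with $T\sim\Bet(k,w)$ and $\EE T=k/(k+w)\leq a$. For \ref{s:perm}, $k=\lfloor a(B+1)\rfloor$ and $w=B+1-k$. For \ref{s:bc}, $k=h$ and $w=\lceil h/a\rceil-h$. Take the size-biased law $\mu_a=\Bet(k+1,w)$, or $\mu_a=0$ if $k=0$. The integral in \eqref{eq:majorant} equals $\PP(T\geq p)/\EE T$, and $\mu_a$ increases stochastically with $a$. Both strategies thus have ordered majorants of mass one.

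\subsection{Arbitrary monotone strategies}

The only consequence of monotonicity that the construction needs is a classical inequality from reliability theory. It underlies the closure theorem of Birnbaum, Esary and Marshall \cite{BEM} for distributions with increasing failure rate average; see \cite[Chapter~4]{BP}.

\begin{lemma}\label{lem:ifra}
A monotone strategy satisfies $K(sp,a)\geq K(p,a)^s$ for all $s,p\in(0,1]$.
\end{lemma}

Define $V(z)=\int_0^zg$ and $\Theta(y,z)=y/(\varphi(y)+z)$, with $\Theta(0,z)=0$.

\begin{proposition}\label{prop:general}
Every monotone strategy has an ordered majorant of mass $C_*$. It is given by
\[
\mu_a((x,1])=V(z(x))+\Theta(y(x),z(x)),\quad\text{where }\ y(x)=K(x,a),\quad z(x)=\frac1x\int_x^1K(u,a)\,du .
\]
\end{proposition}

\subsection{The binomial mixture strategy}

Here we pass to a continuous-time test without overshoot. For real $d>0$, let $\NB(d,p)$ be the law with mass function $\frac{\Gamma(d+n)}{n!\,\Gamma(d)}p^n(1-p)^d$, $n\geq0$. It is compound Poisson, with intensity $dp^n/n$ for jumps of size $n\geq1$. The Beta formula defines $\Pi(\ell,w,c)$ for real $w\geq0$, and the standard incomplete Beta identity gives
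\begin{equation}\label{eq:nb}
\Pi(\ell,w,c)=\PP(\NB(w+1,c)\geq\ell+1).
\end{equation}
This increases continuously in $w$ from $c^{\ell+1}$ to $1$. For $c<b$ there is therefore a unique $w_\ell(c)>0$ with $\Pi(\ell,w_\ell(c),c)=b$, and $w_\ell(c)$ increases with $\ell$. Under $\PP_p$, let $N$ be the L\'evy process with $N(w)\sim\NB(w,p)$, and put
\[
\widetilde K(p,c)=\PP_p\bigl(N(w_\ell(c))\leq\ell\text{ for some }\ell\geq0\bigr).
\]

\begin{lemma}\label{lem:key}
Assume \eqref{eq:b}. If $0<c'<c\leq b\alpha$ and $c\leq p<1$, then $\widetilde K(p,c')/c'\leq\widetilde K(p,c)/c$.
\end{lemma}

\begin{proposition}\label{prop:bm}
Under \eqref{eq:b}, the binomial mixture strategy has an ordered majorant of mass one.
\end{proposition}

Theorem~\ref{theo:main} now follows by summing Lemma~\ref{lem:criterion} over $i\in I_0$. Part (i) uses Proposition~\ref{prop:general}. Part (ii) uses the Beta majorants and Proposition~\ref{prop:bm}. These remain majorants after a stop for futility, since such a stop cannot increase $K$.

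\section{Shared permutations}\label{sec:shared}

We finally drop Assumption~\ref{ass:ind}. Let $X^i$ be the data for $H_0^i$, and let $\sigma_1,\sigma_2,\ldots$ be i.i.d.\ permutations, independent of the data and used for all hypotheses. Thus $I_t^i$ is a fixed function of $(X^i,\sigma_t)$, and $\plim^i=\EE[I_1^i\mid X^i]$.

For independent test statistics, a common reference sample of fixed size preserves PRDS \cite{Bates}. On the other hand, conditional independence given a shared random element does not by itself give FDR control \cite{LZ}. Sequential p-values face a particular risk: BH consults the shared sequence at many sample sizes, and it may be unusually favorable at one of them.

\begin{theorem}\label{theo:shared}
Let all hypotheses use the anytime-valid BC p-value with parameter $h$ and shared permutations.
\begin{enumerate}[label=(\roman*)]
\item Suppose that, for each $i\in I_0$, $X^i$ is independent of $(X^j)_{j\neq i}$ and $\PP(\plim^i\leq x)\leq x$ for all $x$. With $\Lambda=h^{-1}\log(h+2h^2\log M)$,
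\[
\FDR\leq\pi_0\alpha\,(1+1/h)\bigl(1+1/h+\sqrt{2\Lambda}+\Lambda\bigr).
\]
\item There are paired permutation tests with independent $X^1,\ldots,X^M$ for which
\[
\FDR\geq(1-o(1))\min\left\{1,\frac{\alpha\log\log M}{24h}\right\}
\]
as $M\to\infty$, uniformly in $\alpha$ and $h$. If $\log\log M\geq8h/\alpha$, all hypotheses in the example are true.
\end{enumerate}
\end{theorem}

So independent resampling cannot be removed from Theorem~\ref{theo:main} or from the main theorem of \cite{FBR}. The growth in (ii) is very slow, and we do not claim that it implies a large inflation at realistic $M$.

\section{Conclusion}

For BH with anytime-valid permutation p-values, the results lead to the following recommendations.
\begin{enumerate}
\item With independent resampling, the anytime-valid BC p-value and the binomial mixture strategy under \eqref{eq:b} can be used at the nominal level. They need only the weak PRDS condition that one would assume for the limiting p-values.
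\item Any other monotone strategy can be used at level $\alpha/C_*$, and no smaller divisor works for all strategies and levels.
\item If permutations are shared between independent data sets, $h$ should be large compared with $\log\log M$.
\end{enumerate}
Two cases remain open. Outside the range \eqref{eq:b}, we have only the factor $C_*$ for the binomial mixture strategy. For shared permutations with dependent data, we have not improved on the bound for arbitrary dependence.

\appendix

\section{The extremal problem behind the constant}\label{app:constant}

\begin{lemma}\label{lem:constant}
The function $g$ is continuous on $(0,\infty)$, and $1.100<C_*<1.109$. Moreover, there is a continuous nondecreasing function $\rho:(0,\infty)\to[0,\infty)$, not identically zero, such that
\[
\int_0^\infty\frac{e^{-x\rho(x)}}{A(x)}\,dx=C_*,\qquad\text{where }A(x)=\int_0^\infty e^{-u\rho(u\vee x)}\,du .
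\]
\end{lemma}

\begin{proof}
\emph{The maximizer.} Write $y=e^{-v}$, and let $\varphi,\psi,\chi$ denote $\int_0^1s^ke^{-vs}\,ds$ for $k=0,1,2$. Then $v\psi=\varphi-y$ and $v\chi=2\psi-y$. Also $\varphi\geq2\psi$, since $e^{-vs}$ is nonincreasing in $s$. The maximizer in \eqref{eq:C} minimizes $\log(\varphi+z)+\log(1+ze^v)$. This function is strictly convex in $v$, and its derivative has the sign of
\[
\Phi(z,v)=z(\varphi+z)-\psi(y+z).
\]
The quadratic $\Phi(\cdot,v)$ is negative at $0$ and positive at $y$. It therefore has a unique positive root $\zeta(v)<y$, and $\zeta(0)=1/2$. At this root,
\[
\Phi_z=2z+\varphi-\psi>0,\qquad \Phi_v=\psi(y-z)+\chi(y+z)>0 .
\]
Hence $\zeta$ is smooth and decreases strictly to $0$.

The constraint in \eqref{eq:C} reads $z\leq e^{-v}/v$, and substitution gives
\[
\Phi(e^{-v}/v,v)=e^{-v}v^{-3}\bigl((1+v)^2e^{-v}-1\bigr).
\]
Let $v_0\approx2.5129$ be the positive root of $e^v=(1+v)^2$, and put $z_0=\zeta(v_0)=e^{-v_0}/v_0$. The pair $(e^{-v},\zeta(v))$ is feasible exactly when $v\leq v_0$. By convexity, the maximizer $v(z)$ is determined by
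\[
v=0\ \ (z\geq1/2),\qquad \zeta(v)=z\ \ (z_0\leq z\leq1/2),\qquad e^{-v}/v=z\ \ (z\leq z_0).
\]
It is continuous in $z$, and so is $g$.

\emph{The value.} On the curve $z=e^{-v}/v$, the fraction in \eqref{eq:C} equals $v^2/(1+v)$ and $-dz/dv=e^{-v}(1+v)/v^2$. The integral of the fraction along this curve over $z\leq e^{-v}/v$ is thus $e^{-v}$. Using the curve up to $z_1=e^{-1.2}/1.2$ and $y=1$ afterwards gives $C_*\geq e^{-1.2}+1/(1+z_1)>1.100$. Using the maximizer gives
\[
C_*=\frac23+e^{-v_0}+\int_{z_0}^{1/2}g(z)\,dz,\qquad e^{-v_0}<0.0811 .
\]
On $[z_0,1/2]$, $g$ is the unconstrained maximum over $y$ of convex functions of $z$. It is therefore convex, and the trapezoidal rule gives an upper bound. The following nodes, shown rounded, bound the integral by $0.361$. Hence $C_*<1.109$.
\begin{center}\footnotesize
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{lccccccccccc}
\toprule
$v$&0&.25&.5&.75&1&1.25&1.5&1.75&2&2.25&$v_0$\\
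$\zeta(v)$&.5&.3887&.3010&.2320&.1781&.1359&.1033&.0780&.0587&.0439&.0322\\
$g(\zeta(v))$&.4444&.5238&.6143&.7168&.8317&.9596&1.1005&1.2544&1.4207&1.5987&1.7975\\
\bottomrule
\end{tabular}
\end{center}

\emph{The function $\rho$.} With $y=e^{-v(z)}$, define $x(z)$ by
\[
\frac{d\log x}{dz}=-\frac1{y+z},\qquad x(1/2)=1 .
\]
For $z\geq1/2$ we get $x=\frac32(1+z)^{-1}$. For $z\leq z_0$ we have $dz/dv=-(y+z)/v$, so $x$ is proportional to $v$. Thus $z\mapsto x$ is a decreasing bijection of $(0,\infty)$. Regard $z$, $v$ and $y$ as functions of $x$, and set $\rho(x)=v/x$. This function is continuous, vanishes for $z\geq1/2$, and is a positive constant for $z\leq z_0$. In between, we use the identity
\[
(y+z)\Phi_z-v\Phi_v=(y+z)(2y-\psi)+2\Phi ,
\]
which follows from the formulas for $v\psi$ and $v\chi$. Since $\Phi=0$ there,
\[
\frac{d\log\rho}{dv}=\frac1v-\frac{\Phi_v}{(y+z)\Phi_z}=\frac{2y-\psi}{v\Phi_z}.
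\]
The ratio $\psi/y=(e^v-1-v)/v^2$ increases with $v$ and equals $1+1/v_0<2$ at $v_0$. So $\rho$ is nondecreasing.

Finally, $d(xz)/dx=-y$ and $xz\to0$ as $x\to\infty$. Hence $xz=\int_x^\infty e^{-u\rho(u)}du$ and $A(x)=x(\varphi(y)+z)$. Changing variables from $x$ to $z$ gives $\int_0^\infty y/A\,dx=\int_0^\infty g\,dz$.
\end{proof}

\section{Omitted proofs}\label{app:proofs}

Throughout, $a_m=\alpha m/M$ and $E^j_a=\{P_t^j\leq a\text{ for some }t\}$.

\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
Let $Q^j$ be the smallest $m\in\{1,\ldots,M\}$ for which $E^j_{a_m}$ occurs, with $Q^j=\infty$ if there is none. Then $R$ is the largest set on which $Q^j\leq|R|$. Put
\[
r_i=\max\bigl\{m:1+\#\{j\neq i:Q^j\leq m\}\geq m\bigr\}\in\{1,\ldots,M\}.
\]
If $i\in R$, then $|R|=r_i$ and $Q^i\leq r_i$. Hence
\begin{equation}\label{eq:loo}
\frac{\one\{i\in R\}}{|R|\vee1}\leq\sum_{m=1}^M\frac1m\one\{E^i_{a_m},\,r_i=m\}.
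\end{equation}
By monotonicity, $r_i$ is a nonincreasing function of the losses of the other hypotheses. Realizing $I_t^j=\one\{U_t^j\leq\plim^j\}$ with independent uniforms shows that $\PP(r_i\geq m\mid\bplim)$ is a nonincreasing function of $\bplim$. By weak PRDS,
\[
G_m(x)=\PP(r_i\geq m\mid\plim^i\leq x)
\]
is nonincreasing in $x$. For $m\leq M$, we set $G_m(x)=1$ if the conditioning event has probability zero, which includes $x=0$. We also set $G_{M+1}=0$. Then
\[
\PP(\plim^i\leq x,\,r_i=m)\leq x\,(G_m(x)-G_{m+1}(x)).
\]
Let $\nu_m$ be $\mu_{a_m}$ with an atom added at $0$ so that its total mass is $C$. The probability measures $\nu_m/C$ increase stochastically with $m$. By Assumption~\ref{ass:ind} and \eqref{eq:majorant}, the expectation of the right side of \eqref{eq:loo} is
\begin{align*}
\sum_{m=1}^M\frac1m\EE\bigl[K(\plim^i,a_m)\one\{r_i=m\}\bigr]
&\leq\frac\alpha M\sum_{m=1}^M\int(G_m-G_{m+1})\,d\nu_m\\
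&=\frac\alpha M\Bigl(C+\sum_{m=2}^M\int G_m\,d(\nu_m-\nu_{m-1})\Bigr)\leq\frac{C\alpha}M .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ifra}]
We recall the classical induction \cite{BP}. Let $f(q)$ be the probability of a decreasing event in $\{0,1\}^t$ when each coordinate is $0$ with probability $q$. We claim that $f(q^s)\geq f(q)^s$, which is clear for $t=0$. Conditioning on the last coordinate gives $f(q)=qf_0(q)+(1-q)f_1(q)$ with $f_0\geq f_1$. By induction,
\[
f(q^s)\geq(qf_0(q))^s-(qf_1(q))^s+f_1(q)^s\geq f(q)^s .
\]
The last step holds because the concave function $x^s$ gains at least as much on $[qf_1,qf_0]$ as on the equally long interval $[f_1,f]$. Since $f$ is nondecreasing and $1-sp\geq(1-p)^s$, we get $f(1-sp)\geq f(1-p)^s$. Apply this to $\{P_t\leq a\}$ and let $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let $\mathcal A$ consist of $(0,0)$ and all $(y,z)\in(0,1]\times[0,\infty)$ with $z\log(1/y)\leq y$. Put $\Psi(y,z)=V(z)+\Theta(y,z)$. This function is continuous on $\mathcal A$, because $\Theta\leq y/\varphi(y)\to0$ as $y\to0$. It is nondecreasing in $y$, since $1/\Theta=\int_0^1y^{s-1}ds+z/y$. For $(y,z)\in\mathcal A$ with $z>0$, the inequality $y\leq\varphi(y)$ gives
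\[
\partial_z\Psi=g(z)-\frac y{(\varphi(y)+z)^2}\geq g(z)-\frac{y}{(\varphi(y)+z)(y+z)}\geq0 .
\]
One can move from a point of $\mathcal A$ to any larger point of $\mathcal A$, without leaving $\mathcal A$, by raising first $y$ and then $z$. So $\Psi$ is nondecreasing on $\mathcal A$, and $\Psi\leq\lim_{z\to\infty}\Psi(1,z)=C_*$.

Fix $a$. By Lemma~\ref{lem:ifra}, $y(u)\leq y(x)^{u/x}$ for $u\geq x$ and $y(u)\geq y(x)^{u/x}$ for $0<u\leq x$. Integrating these inequalities and using \eqref{eq:valid} gives
\begin{equation}\label{eq:two}
(y(x),z(x))\in\mathcal A\qquad\text{and}\qquad a\geq x\bigl(\varphi(y(x))+z(x)\bigr),
\end{equation}
where $\varphi(0)=0$. The function $y$ is nonincreasing and is a supremum of polynomials, so it is right-continuous. Both $y(x)$ and $z(x)$ are nonincreasing in $x$, nondecreasing in $a$, and zero at $x=1$. Hence $\Psi(y(x),z(x))$ is the tail function of a measure $\mu_a$ on $(0,1]$ of mass at most $C_*$, and these tails are nondecreasing in $a$.

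It remains to check \eqref{eq:majorant}. Write $\bar V(x)=V(z(x))$ and $\bar\Theta(x)=\Theta(y(x),z(x))$. Almost everywhere $z'=-(y+z)/x$, so the definition of $g$ gives
\[
-\bar V'(x)\geq\bar\Theta(x)/x\quad\text{almost everywhere.}
\]
(Where $z(x)=0$, also $y(x)=0$, and the right side vanishes.) Since $\bar V$ is nonincreasing with $\bar V(1)=0$, integration by parts yields
\begin{align*}
\int_{(p,1]}\frac{\mu_a(dx)}x
&=\frac{\bar V(p)+\bar\Theta(p)}p-\int_p^1\frac{\bar V(x)+\bar\Theta(x)}{x^2}\,dx\\
&=\frac{\bar\Theta(p)}p+\int_{(p,1]}\frac{-d\bar V(x)}x-\int_p^1\frac{\bar\Theta(x)}{x^2}\,dx
\ \geq\ \frac{\bar\Theta(p)}p .
\end{align*}
By \eqref{eq:two}, $\bar\Theta(p)/p\geq K(p,a)/a$.
\end{proof}

For the next two proofs, let $\ell^*$ be the first $\ell$ with $N(w_\ell(c))\leq\ell$. On $\{\ell^*=\ell\}$ we have $N(w_\ell(c))=\ell$, because $N$ is nondecreasing. Summing products of negative binomial probabilities over the possible increments gives
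\begin{equation}\label{eq:series}
\widetilde K(p,c)=\sum_{\ell\geq0}\PP_p(\ell^*=\ell)=\sum_{\ell\geq0}n_\ell(c)\,p^\ell(1-p)^{w_\ell(c)},
\end{equation}
where the coefficients $n_\ell(c)\geq0$ do not depend on $p$.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $w_\ell=w_\ell(c)$, $d_0=w_0$, $d_\ell=w_\ell-w_{\ell-1}$ and $s=c/c'>1$.

\emph{Step 1: the boundary.} We claim that for all $\ell\geq0$,
\begin{equation}\label{eq:boundary}
d_\ell\geq(1-c)/c\geq1\qquad\text{and}\qquad c\,(w_\ell+\ell)\geq\ell+1 .
\end{equation}
By \eqref{eq:b}, $\Pi(0,1/c,c)=1-(1-c)^{1+1/c}\leq b$. So $w_0\geq1/c$, which proves the claim for $\ell=0$.

Assume the claim for $\ell$, and let $Z\sim\NB(w_\ell+1,c)$ have distribution function $F$. The ratio $\PP(Z=n)/\PP(Z=n-1)=c(w_\ell+n)/n$ is at least one for $1\leq n\leq\ell+1$. Hence $F$ is convex on the integers $n\leq\ell+1$. Let $\xi\sim\NB((1-c)/c,c)$ be independent of $Z$. It has mean one, so Jensen's inequality gives
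\[
\PP(Z+\xi\leq\ell+1)=\EE F(\ell+1-\xi)\geq F(\ell)=1-b .
\]
By \eqref{eq:nb}, $\Pi(\ell+1,w_\ell+(1-c)/c,c)\leq b$. Thus $d_{\ell+1}\geq(1-c)/c$, and both parts of \eqref{eq:boundary} follow for $\ell+1$.

\emph{Step 2: lowering the level stretches the boundary.} Every jump intensity of $\NB(sw+1,c/s)$ is at most the corresponding intensity of $\NB(w+1,c)$. By \eqref{eq:nb}, $w_\ell(c')\geq sw_\ell$. Therefore
\begin{equation}\label{eq:stretch}
\widetilde K(p,c')\leq\PP_p\bigl(N(sw_\ell)\leq\ell\text{ for some }\ell\bigr).
\end{equation}

\emph{Step 3: trading the stretch for a larger $p$.} Put $\theta=p/(1-p)$ and define $p'$ by $p'/(1-p')=s\theta$. We show that the right side of \eqref{eq:stretch} is at most $\widetilde K(p',c)$. Let $\xi_j\sim\NB(sd_j,p)$ and $\xi_j'\sim\NB(d_j,p')$ be independent. It suffices to prove, for every $n$, that
\begin{equation}\label{eq:survival}
\PP(\xi_0+\dots+\xi_\ell>\ell\text{ for all }\ell\leq n)\geq\PP(\xi'_0+\dots+\xi'_\ell>\ell\text{ for all }\ell\leq n).
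\end{equation}
We need two facts about a bounded, nondecreasing, concave function $u$ on $\{0,1,\ldots\}$:
\begin{equation}\label{eq:facts}
\EE u(\xi_j)\geq\EE u(\xi_j'),\qquad\text{and}\qquad\EE u(\xi_j'+1)\leq2\,\EE u(\xi_j')\ \text{ if }u(0)=0 .
\end{equation}

For the first, let $\Gamma$ be a standard Gamma process. The variables $\xi_j$ and $\xi'_j$ are mixed Poisson, with means distributed as $s\theta\cdot\Gamma_{sd_j}/s$ and $s\theta\cdot\Gamma_{d_j}$. We have $\Gamma_{sd_j}/s=\EE[\Gamma_{d_j}\mid\Gamma_{sd_j}]$. The map $\lambda\mapsto\EE u(\mathrm{Poisson}(\lambda))$ is concave, since its second derivative is the expected second difference of $u$. Jensen's inequality gives the first fact.

For the second, $u$ is a nonnegative combination of the functions $x\wedge k$ with $k\geq1$. So it suffices to show that $\PP(\xi_j'<k)\leq\EE[\xi_j'\wedge k]$. By \eqref{eq:boundary} and $p'\geq c$, we have $d_j\geq1$ and $\EE\xi_j'\geq1$. As $d_j\geq1$, the mass function of $\xi_j'$ is log-concave, and hence $\EE[\xi_j'-k\mid\xi_j'\geq k]\leq\EE\xi_j'$. Consequently
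\[
\EE[\xi_j'\wedge k]=\EE\xi_j'-\EE(\xi_j'-k)^+\geq\EE\xi_j'\cdot\PP(\xi_j'<k)\geq\PP(\xi_j'<k).
\]

Now define $u_{n+1}(x)=x\wedge1$ and, for $j=n,\ldots,0$,
\[
u_j(0)=0,\qquad u_j(x)=\EE u_{j+1}(x-1+\xi_j')\quad(x\geq1).
\]
Define $\bar u_j$ in the same way with $\xi_j$ in place of $\xi_j'$. The two sides of \eqref{eq:survival} are $\bar u_0(1)$ and $u_0(1)$. By backward induction, each $u_j$ is nondecreasing and concave. Indeed, concavity on $\{1,2,\ldots\}$ is inherited from $u_{j+1}$, and $u_j(2)\leq2u_j(1)$ is the second fact in \eqref{eq:facts}. The first fact, applied to shifts of $u_{j+1}$, then gives $\bar u_j\geq u_j$ by backward induction. This proves \eqref{eq:survival}.

\emph{Step 4: change of measure.} We have $p'=sp/(1+(s-1)p)$ and $1-p'=(1-p)/(1+(s-1)p)$. Replacing $p$ by $p'$ therefore multiplies the $\ell$-th term of \eqref{eq:series} by
\[
s^\ell\bigl(1+(s-1)p\bigr)^{-(\ell+w_\ell)}\leq s^\ell\bigl(1+(s-1)p\bigr)^{-(\ell+1)/p}\leq s^{-1}.
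\]
Here we used \eqref{eq:boundary} with $p\geq c$, and then Bernoulli's inequality $(1+(s-1)p)^{1/p}\geq s$. Altogether, $\widetilde K(p,c')\leq\widetilde K(p',c)\leq\widetilde K(p,c)/s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bm}]
Put $c=ba$. At integer times, $N(w)$ can be realized as the number of losses before the $w$-th win. If the strategy first reaches level $a$ with $\ell$ losses and $w$ wins, then $w\geq w_\ell(c)$, and so $N(w_\ell(c))\leq N(w)\leq\ell$. Hence $K(p,a)\leq\widetilde K(p,c)$.

By the definition of $w_\ell(c)$, each term of \eqref{eq:series} has exactly the fraction $b$ of its integral on $[0,c]$. Thus
\[
\int_c^1\widetilde K(p,c)\,dp=\frac{1-b}b\int_0^c\widetilde K(p,c)\,dp\leq a-c .
\]
The function $\widetilde K(\cdot,c)$ is nonincreasing, because the jump intensities increase with $p$. By \eqref{eq:series} it is lower semicontinuous, and hence right-continuous. So there is a random variable $T\in[c,1]$ with $\PP(T>p)=\widetilde K(p,c)$ for $c\leq p<1$, and it satisfies $\EE T\leq a$. Define the probability measure
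\[
\mu_a(dx)=\frac xa\,\PP(T\in dx)+\Bigl(1-\frac{\EE T}a\Bigr)\delta_c(dx).
\]
Since $K(p,a)\leq\PP(T>p)$ for all $p\in(0,1)$, inequality \eqref{eq:majorant} holds.

To check the ordering, let $a'<a$. For $x<c$ we have $\mu_a((x,1])=1\geq\mu_{a'}((x,1])$. For $c\leq x<1$,
\[
\mu_a((x,1])=\frac bc\Bigl(x\widetilde K(x,c)+\int_x^1\widetilde K(p,c)\,dp\Bigr),
\]
and the same formula holds for $a'$ with $c'=ba'$. Lemma~\ref{lem:key} gives $\mu_{a'}((x,1])\leq\mu_a((x,1])$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sharp}]
\emph{Discretization.} Take $\rho$ and $A$ from Lemma~\ref{lem:constant}. The function $A$ is positive, continuous and nonincreasing. By Fatou's lemma, a sufficiently long and fine grid $0=x_0<\dots<x_n$ satisfies
\[
\sum_{j=1}^n\frac1{A(x_j)}\int_{x_{j-1}}^{x_j}e^{-\rho_ju}\,du>C_*-\varepsilon,\qquad\rho_j=\rho(x_j).
\]
Fix an integer $k$ so large that the nonincreasing integers $m_j=\lfloor kA(x_j)\rfloor+1$ satisfy
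\begin{equation}\label{eq:grid}
\sum_{j=1}^n\frac k{m_j}\int_{x_{j-1}}^{x_j}e^{-\rho_ju}\,du>C_*-\varepsilon .
\end{equation}
Put $c_\varepsilon=kx_n+m_1$. These choices depend only on $\varepsilon$.

\emph{The strategy.} Let $\delta=\alpha k/M$ and $B=\lceil\delta^{-2}\rceil$. Take $M$ so large that $\delta x_n<1$ and $\rho_n/\delta\leq B$. With $L_0=0$, define the decreasing events
\[
D_j=\{L_{\lfloor\rho_j/\delta\rfloor}=0,\ L_B\leq B\delta x_j\}.
\]
Set $P_t=1$ for $t<B$. For $t\geq B$, set $P_t=\min\{\alpha m_j/M:D_j\text{ occurs}\}$, with $\min\emptyset=1$. This rule is monotone.

We check \eqref{eq:valid} for large $M$. Under $\PP_{\delta u}$, we have $L_B/(B\delta)\to u$ in probability as $M\to\infty$. Because the $\rho_j$ are nondecreasing, for $u\in(x_{l-1},x_l)$ this gives
\[
\PP_{\delta u}(D_j\cup\dots\cup D_n)\to e^{-u\rho_{j\vee l}}\leq e^{-u\rho(u\vee x_j)} .
\]
For $u>x_n$ the limit is zero. For $u>2x_n$ and $\delta\leq1$, a Chernoff bound shows that the probability is at most $e^{-B\delta u/8}\leq e^{-u/8}$. By dominated convergence,
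\[
\lim_{M\to\infty}\frac1\delta\int_0^1\PP_p(D_j\cup\dots\cup D_n)\,dp\leq A(x_j)<\frac{m_j}k .
\]
Since $\delta m_j/k=\alpha m_j/M$, condition \eqref{eq:valid} holds for large $M$. As $K$ is nonincreasing in $p$, the strategy is anytime-valid under every exchangeable null.

\emph{The limiting p-values.} Let $\plim^i$, $i\in I_0$, be independent uniforms, and let $U$ be their minimum. Give the $l$-th false hypothesis the limiting p-value $0$ if $U\leq\delta x_j$ and $l<m_j$ for some $j$, and the value $1$ otherwise. Then $\bplim$ is a nondecreasing function of its independent null coordinates, so it is strongly PRDS. The model is realized by $Y_0^i=1-\plim^i$ and independent uniform $Y_t^i$, $t\geq1$.

\emph{The FDR.} For $i\in I_0$ and $j\leq n$, consider the event that
\begin{itemize}
\item $\plim^i\in(\delta x_{j-1},\delta x_j]$ and $D_j$ occurs for hypothesis $i$, and
\item every other true hypothesis has $\plim>\delta x_n$ and $P_B=1$.
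\end{itemize}
These events are disjoint. On each of them, exactly $m_j-1$ false hypotheses have no losses and final p-value $\alpha m_n/M\leq\alpha m_j/M$. All other false hypotheses have p-value one. So $|R|=m_j$, and there is one false rejection. The second condition is independent of the first, and it fails with probability at most $|I_0|(\delta x_n+\alpha m_1/M)=c_\varepsilon\pi_0\alpha$. Therefore
\[
\FDR\geq(1-c_\varepsilon\pi_0\alpha)^+\,\pi_0\alpha\sum_{j=1}^n\frac k{m_j}\int_{x_{j-1}}^{x_j}\PP_{\delta u}(D_j)\,du .
\]
As $M\to\infty$, the sum converges to the left side of \eqref{eq:grid}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prds}]
Write $P^j=h/\gamma_j(h)$, with $h/\infty=0$. Fix $i\in I_0$ and an increasing set $D\subseteq\mathbb R^{M-1}$. Let $F$ be the distribution function of $\plim^i$, and put $G(x)=\PP(\boldsymbol P^{-i}\in D\mid\plim^i\leq x)$, with $G=0$ where $F=0$. As in the proof of Lemma~\ref{lem:criterion}, $G$ is nondecreasing. Let $T_a\sim\Bet(h,\lceil h/a\rceil-h)$ for $a<1$, and let $T_1=1$. Then
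\[
\PP(\boldsymbol P^{-i}\in D\mid P^i\leq a)=\frac{\EE[F(T_a)G(T_a)]}{\EE[F(T_a)]}.
\]
The laws of $T_a$ increase with $a$ in the likelihood ratio order, and weighting by $F$ preserves this order. So the expression is nondecreasing in $a$.

It follows that, for $a<a'$, the law of $\boldsymbol P^{-i}$ given $a<P^i\leq a'$ dominates its law given $P^i\leq a$, whenever both are defined. For an increasing set $D\subseteq\mathbb R^M$, let $D_a$ be its section at $i$-th coordinate $a$. Then
\begin{align*}
\PP(\boldsymbol P\in D\mid P^i\leq a)&\leq\PP(\boldsymbol P^{-i}\in D_a\mid P^i\leq a)\\
&\leq\PP(\boldsymbol P^{-i}\in D_a\mid a<P^i\leq a')\leq\PP(\boldsymbol P\in D\mid a<P^i\leq a'),
\end{align*}
which gives weak PRDS.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:futility}]
Let $F_\infty=\bigcup_tF_t$. First, $R\cap F_\infty=\emptyset$. Otherwise, let $j$ be a member of $R$ that is abandoned earliest, say at time $t$. Then $|R|\leq M-|F_{t-1}|$, so the frozen p-value of $j$ exceeds $\alpha|R|/M$, a contradiction. Hence $R$ is obtained as in the proof of Lemma~\ref{lem:criterion} after setting $Q^j=\infty$ for $j\in F_\infty$. In particular, stopping for rejection changes neither the sets $F_t$ nor $R$.

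Now define $r_i$ as before, but from the recursion in which $i$ is never added to $F_t$. By induction on $t$, the resulting sets increase with the losses of the other hypotheses and do not depend on those of $i$. So $r_i$ is a nonincreasing function of the other hypotheses' losses. If $i\in R$, the two recursions coincide, and so \eqref{eq:loo} holds. The rest of the proof of Lemma~\ref{lem:criterion} applies unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:shared}]
(i) Fix $i\in I_0$. Write $\sigma=(\sigma_t)_{t\geq1}$ and $F(a)=\PP(E_a^i\mid\sigma)$. Given $\sigma$, the losses of $i$ are independent of $r_i$. By \eqref{eq:loo}, hypothesis $i$ contributes at most $\frac\alpha M\EE\max_mF(a_m)/a_m$ to the FDR.

Let $\mathcal G$ be the set of levels $\alpha(1+1/h)^{-l}$, $l\geq0$, that are at least $\alpha/M$. Then $|\mathcal G|\leq1+2h\log M$. Since $F$ is nondecreasing,
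\[
\max_m\frac{F(a_m)}{a_m}\leq(1+1/h)\max_{a\in\mathcal G}\frac{F(a)}a .
\]
The randomized probability transform of $\plim^i$ is a uniform variable $U\leq\plim^i$ that is independent of $\sigma$. For $x\geq1$,
\[
F(a)\leq xa+\PP(E_a^i,\,U>xa\mid\sigma).
\]
The last term vanishes if $xa\geq1$. Otherwise, with $w=\lceil h/a\rceil-h$, its expectation is at most
\[
\int_{xa}^1K(u,a)\,du\leq a\,\PP(\Bet(h+1,w)>xa)=a\,\PP(\Bin(h+w,xa)\leq h)\leq a\,e^{-h(x-1-\log x)} .
\]
The final step is the Chernoff bound for a binomial variable with mean at least $xh$. Take $x=1+\sqrt{2\Lambda}+\Lambda$. Then $\log x\leq\sqrt{2\Lambda}$, so $x-1-\log x\geq\Lambda$. Hence
\[
\EE\max_{a\in\mathcal G}F(a)/a\leq x+|\mathcal G|e^{-h\Lambda}\leq x+1/h ,
\]
which proves (i).

(ii) Let $k_0\geq0$ be the smallest integer with $x:=4h/(\alpha2^{k_0})\leq\frac12\log\log M$, and put $n=k_0+M$. The data $X^i\in\{\pm1\}^n$ are the signs of $n$ within-pair differences. Under the null they are independent and uniform. Under the alternative the first $k_0$ signs are $+1$, and the others are independent and uniform. For now, let each hypothesis independently follow either law with probability $1/2$. If $k_0=0$, all hypotheses are true.

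Permuting within pairs multiplies $X^i$ by a uniform $\sigma_t\in\{\pm1\}^n$. Let the test statistic $S$ be the length of the initial run of $+1$'s, and write $S_i=S(X^i)$ and $Z_t=S(\sigma_t)$. Then $I_t^i=\one\{Z_t\geq S_i\}$.

Put $d=\lceil\log\log M\rceil$ and $J=\lfloor(\log_2M)/(2d)\rfloor$. For $1\leq j\leq J$, define
\[
k_j=k_0+jd,\qquad\beta_j=\alpha2^{-jd-2},\qquad t_j=\lfloor h/\beta_j\rfloor=\lfloor x2^{k_j}\rfloor,
\]
and set $t_0=0$. We have $\PP(S_i\geq k_j)\geq2^{-jd-1}$. By Chebyshev's inequality, with probability at least $1-16/\sqrt M$,
\[
\#\{i:S_i\geq k_j\}\geq M\beta_j/\alpha\qquad\text{for all }j\leq J .
\]
Suppose in addition that, for some $j$,
\begin{equation}\label{eq:lucky}
Z_t<k_j\qquad\text{for all }t\leq t_j .
\end{equation}
Then every $i$ with $S_i\geq k_j$ has $P^i_{t_j}=h/(h+t_j)\leq\beta_j$, and so $R\neq\emptyset$.

The events $W_j=\{Z_t<k_j\text{ for }t_{j-1}<t\leq t_j\}$ are independent. Each has probability at least $(1-2^{-k_j})^{x2^{k_j}}\geq4^{-x}\geq(\log M)^{-\log2}$. Since $J(\log M)^{-\log2}\to\infty$, one of them occurs with probability tending to one. The event that $j$ is the last index for which $W_j$ occurs is independent of $(Z_t)_{t\leq t_{j-1}}$. Given this event, \eqref{eq:lucky} fails with probability at most $t_{j-1}2^{-k_j}\leq x2^{-d}\to0$. Hence $\PP(R\neq\emptyset)\to1$, uniformly in $\alpha$ and $h$.

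If $k_0=0$, then $\FDR=\PP(R\neq\emptyset)$ and we are done. Otherwise, note that $R$ is a function of the $S_i$ and $Z_t$. Given these, each hypothesis is true with probability at least $1/(1+2^{k_0})$. By the minimality of $k_0$, we have $1+2^{k_0}\leq24h/(\alpha\log\log M)$. The claimed bound therefore holds on average over the random choice of true hypotheses, and hence for some fixed choice.
\end{proof}

\end{document}
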